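# Constant-Competitive Algorithms for Streaming Restless Multi-Armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Streaming Bandit model of Mate et al. (2022), a planner divides a daily intervention budget among partially observed two-state arms that join and leave over time. We ask whether a planner who knows nothing about future arrivals can always secure a constant fraction of the intervention benefit available to one who knows them all. We prove that it can, for every budget, all lifetimes and every arrival sequence. Our results are as follows: (1) We give a closed-form index that is 24-competitive whenever an intervention helps an arm in the bad state at least as much as in the good state. (2) We give a randomized polynomial-time policy that is 242-competitive on the entire model. Neither result needs indexability, threshold optimality or a large population. (3) On the entire model, every deterministic index policy loses a factor $\Omega(L^{1/3})$, where $L$ is the longest lifetime. (4) With a third state per arm, or with arm-specific reward weights, no online policy has a constant ratio.

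**Keywords:** Restless Multi-Armed Bandits; Streaming Bandits; Competitive Analysis; Intervention Planning

## 1 Introduction

A program that supports medication adherence can contact only a few of its patients each day. A contact reveals whether the patient is adhering and makes future adherence more likely. Meanwhile, new patients enroll and others finish treatment. Mate et al. [9] model this as a *streaming* restless multi-armed bandit (RMAB). They observe that an intervention loses value as a patient's departure nears, and they design fast indices that reflect this decay. In simulations, these indices perform as well as the finite-horizon Whittle index.

It remained open how well any such policy does against the optimal plan. The usual justification for Whittle indices concerns large systems in steady state. An enrollment stream may have no steady state, and no two of its patients need be alike. Planning without knowing the stream raises two difficulties. First, a contact spent on learning a patient's state pays off only if there is capacity to act on the answer later. Second, some patients benefit only from uninterrupted attention, so a brief diversion to a newcomer can forfeit a long run of rewards.

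Our **contribution** is to show that these difficulties together cost only a constant factor. We measure performance as [9] does, by the improvement over never intervening. A closed-form index resolves the first difficulty (Theorem 1). The second defeats every deterministic index policy (Theorem 3), but a randomized policy overcomes it (Theorem 2). This guarantee depends on the structure of the model in [9], since small enlargements of the model make it impossible (Theorem 4).

## 2 Related work

Whittle [15] introduced RMABs and their index policy. Weber and Weiss [14] proved its asymptotic optimality under a global attractor condition. Verloop [13] and Zayas-Cabán et al. [17] obtain asymptotic guarantees when arms arrive according to a known law. Linear programming methods [7, 11] are near-optimal for large known populations. Ghosh et al. [7] also show that the Whittle policy can be arbitrarily bad on indexable three-state arms that need continual attention. Our lower bounds use a two-state version of such arms.

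Two non-asymptotic results are closest to ours. Guha, Munagala and Shi [8] give a $(2+\epsilon)$-approximation for hidden two-state arms whose dynamics ignore the action, and extend it to a class of monotone bandits. Their arms are fixed and their objective is long-run average reward. Baek et al. [1] obtain half of the optimal improvement over no intervention in a fully observed two-state model with a fixed cohort. The first term of our index is their intervention value, averaged over the belief. Our arms are the Collapsing Bandits of [10], which are both hidden and controlled, and they arrive adversarially. We know of no earlier constant competitive ratio in this setting. Mortal bandits [3] also have arms that expire, but their states do not evolve.

We borrow several ideas from online algorithms. The potential in Lemma 3 is in the spirit of the knowledge gradient [12] and of allocation with free disposal [5]. Preempting a job only for one twice as large is familiar from interval scheduling [16]. Following one of two complementary schedules at random appears in [4, 6]. Theorem 4 adapts the nested-interval lower bound of Canetti and Irani [2].

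## 3 Streaming bandits

An arm is present on days $t_0,\dots,d$. Its *lifetime* is $d-t_0\ge1$, and its *residual lifetime* on day $t$ is $h=d-t$. On each of these days it has a hidden state $s_t\in\{0,1\}$ and yields reward $s_t$. The planner pulls at most $k$ arms per day. A pull reveals $s_t$, and the next state is then 1 with probability $P^a_{s_t1}$. Without a pull nothing is revealed, and the probability is $P^p_{s_t1}$. Initial states and transitions are independent across arms.

We assume the natural constraints of [9, 10], allowing equality:

$$P^a_{01}\ge P^p_{01},\qquad P^a_{11}\ge P^p_{11},\qquad P^a_{11}\ge P^a_{01},\qquad P^p_{11}\ge P^p_{01}.$$

A *stream* is any finite list of arms in order of arrival, fixed in advance. An *online* policy learns an arm's transition probabilities, initial belief and last day when the arm arrives. The *benefit* $B(\pi)$ of a policy $\pi$ is its expected total reward minus that of never pulling. Let $\pi^*$ maximize benefit among policies that know the whole stream and observe states through their own pulls. Write $\mathrm{OPT}=B(\pi^*)$.

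**Definition 1.** An online policy $\pi$ is *$c$-competitive* if $\mathrm{OPT}\le c\,B(\pi)$ for every stream and budget.

Such a policy also earns a $1/c$ fraction of the optimal total reward. For each arm, omitting its label, we write

$$\lambda=P^p_{11}-P^p_{01},\qquad \alpha=P^a_{11}-P^a_{01},\qquad \Delta_s=P^a_{s1}-P^p_{s1},$$

$$\mu=\min\{\lambda,\alpha\},\qquad \nu=\max\{\lambda,\alpha\},\qquad \delta=\nu-\mu,\qquad \varepsilon=\min\{\Delta_0,\Delta_1\}.$$

Note that $\Delta_1-\Delta_0=\alpha-\lambda$. The arm is *corrective* if $\Delta_0\ge\Delta_1$ and *preventive* otherwise. Its *hot* state is the one in which a pull helps more: state 0 for a corrective arm and state 1 for a preventive arm. Thus $\Delta_s=\varepsilon+\delta\,\mathbf 1[s\text{ hot}]$. We write $b_t$ for the online planner's belief, at the start of day $t$, that the arm is hot.

## 4 Methodology

Subsection 4.1 expresses benefit as a sum over pulls and sets up a coupling between policies. Subsections 4.2 and 4.3 define and analyze the index. Subsection 4.4 treats the arms that the index cannot handle and proves the general guarantee. Subsection 4.5 gives running times.

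### 4.1 The value of a pull

Let $G_x(n)=1+x+\dots+x^{n-1}$, with $G_x(0)=0$. Define

$$v_t=\varepsilon\,G_\lambda(d-t),\qquad w_t=\delta\,G_\lambda(d-t),\qquad R_t=\sum_{u\ge t}\mu^{u-t}w_u,$$

with $v_t=w_t=0$ after day $d$. Both $v_t$ and $w_t$ are nonincreasing in $t$.

**Fact 1.** *For $x,y\in[0,1]$,*
$$G_x(h+1)-G_y(h+1)=(x-y)\sum_{j=0}^{h}x^jG_y(h-j).$$
*If $x\ge y$, then $G_x(n)/G_y(n)$ is nondecreasing in $n\ge1$.*

The identity follows by factoring $x^n-y^n$ and summing over $n\le h$. The monotonicity follows from $x^nG_y(n)\ge y^nG_x(n)$.

**Lemma 1.** *For every policy, $B(\pi)=\mathbb E\sum_{\text{pulls}}\big(v_t+w_t\mathbf 1[s_t\text{ hot}]\big)$.*

*Proof.* Let $A_t$ indicate a pull. Then $\mathbb E s_{t+1}=P^p_{01}+\lambda\,\mathbb E s_t+\mathbb E[A_t\Delta_{s_t}]$. Subtract the same recursion for the policy that never pulls, and sum over days. The term $\mathbb E[A_t\Delta_{s_t}]$ receives the coefficient $G_\lambda(d-t)$. ∎

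To compare policies, we run them on copies of the arms that share their randomness. Each arm receives an independent *mark* every day. Its next state is determined by the mark, the current state $s$ and the action $A\in\{0,1\}$:

| Mark | Probability | Next state |
|---|---|---|
| UP | $P^p_{01}$ | $1$ |
| DOWN | $1-P^a_{11}$ | $0$ |
| ACT | $\varepsilon$ | $A$ |
| KEEP | $\mu$ | $s$ |
| GATE | $\delta$ | $s\vee A$ if corrective, $s\wedge A$ if preventive |

These probabilities sum to one and reproduce $P^a$ and $P^p$. All copies of an arm share its initial state and marks. Policies do not see the marks.

**Definition 2.** Let $X$ and $Y$ be two copies of an arm. A *lead* of $Y$ over $X$ is a maximal interval of days on which $Y=1$ and $X=0$, and in which each day is linked to the next by a KEEP or GATE mark.

**Lemma 2.** *A lead can start on day $t+1$ only if $Y$ is pulled on day $t$, $X$ is not, and one of the following holds on day $t$: the mark is ACT, or the mark is GATE and both copies are hot. Given the past, the lead's expected length is at most $G_\nu(d-t)$.*

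*Proof.* UP and DOWN make the copies equal, and KEEP can only continue a lead. ACT gives $(Y,X)=(1,0)$ exactly when only $Y$ is pulled. GATE produces $(1,0)$ from a different pair only when just $Y$ is pulled and that pair is $(0,0)$ for a corrective arm or $(1,1)$ for a preventive arm. Each further day of the lead needs a KEEP or GATE mark, which has probability $\nu$. ∎

### 4.2 Proposed index

By Lemma 1, the expected *gain* of a pull is $m_t=v_t+b_tw_t$. A pull also has value as a probe. With probability $b_t$ it finds the arm hot, which opens a run of pulls worth at least $R_t$ in expectation. We cap this value at the run's daily rate, and define

$$I_t=\min\{w_t,\;b_tR_t\},\qquad W_t=\max\Big\{m_t,\;\frac{I_t}{6}\Big\}.\tag{1}$$

**Algorithm 1 (INDEX).** Each day, pull the $k$ arms with the largest $W_t$, or all arms if fewer are present.

The index has the decay described in [9]. It is 0 when $h=0$ and equals the myopic index when $h=1$. For a corrective arm, Fact 1 gives $R_t=G_\lambda(h+1)-G_\alpha(h+1)$.

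### 4.3 Guarantee for the index

Let $\mathcal W$ be the expected sum of $W_t$ over the pulls of INDEX. We show that INDEX earns a constant fraction of $\mathcal W$, and then that $\mathcal W$ controls the advantage of $\pi^*$. We start with one more fact.

**Fact 2.** *Let $x_0\ge\dots\ge x_n>0$ be log-concave, and let $0<\theta\le1$. Then*
$$\sum_j\min\{x_j,\theta x_0\}\le\theta(1-\ln\theta)\sum_jx_j.$$

*Proof.* Take $x_0=1$. The left side is piecewise linear in $\theta$, the right side is concave, and they agree at $\theta=1$ and as $\theta\to0$. So it suffices to treat a breakpoint $\theta=x_N<1$. Put $q=\theta^{1/N}$. Log-concavity gives $x_j\ge q^j$ for $j\le N$ and $x_j\le q^j$ for $j\ge N$. Hence
$$H:=\sum_{j<N}x_j\ge\frac{1-\theta}{1-q},\qquad T:=\sum_{j\ge N}x_j\le\frac{\theta}{1-q}.$$
The ratio $(N\theta+T)/(H+T)$ increases with $T$, since $N\theta\le H$, and decreases with $H$. It is therefore at most $\theta N(1-q)+\theta\le\theta(1-\ln\theta)$. ∎

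**Lemma 3.** $\mathcal W\le1.7\,B(\mathrm{INDEX})$.

*Proof.* Write $B=B(\mathrm{INDEX})$. A pull has type 1 if $W_t=m_t$. Otherwise it has type 2 if the arm's previous pull found it hot, and type 3 if not. Let $\mathcal W_j$ and $M_j$ be the expected sums of $W_t$ and $m_t$ over pulls of type $j$. Then $\mathcal W_1=M_1$, and $M_1+M_3\le B$ by Lemma 1.

A type 2 pull has $W_t\le w_t/6\le w_s/6$, where $s$ is the day of the previous pull. That pull contributed at least $w_s$ to the sum in Lemma 1. Hence $\mathcal W_2\le B/6$.

For type 3 we use a potential. At the start of day $t$, give each arm a *forecast* for every day $u\ge t$. The forecast is $\mu^{u-s}w_u$ if the arm's latest pull was on day $s$ and found it hot. Otherwise it is 0. Let $\Phi_t$ be the sum, over $u\ge t$, of the $k$ largest forecasts for day $u$. The potential is zero before the first arrival and after the last departure.

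An arm last seen hot on day $s$ has $b_t\ge\mu^{t-s}$. So every forecast of an arm is at most $b_tw_t\le W_t$. Condition on the history before day $t$. The arms' states are then independent, and we pass from $\Phi_t$ to $\Phi_{t+1}$ in three steps.

First, remove the term $u=t$. This loses at most the sum of the indices of the arms pulled on day $t$.

Second, reveal the type 3 arms one at a time. Consider such an arm, with index $W_t=I_t/6\le w_t/6$. With probability $b_t$, its forecast for day $u$ rises from 0 to $\mu^{u-t}w_u$. Only pulled arms can have a forecast above $W_t$, so at most $k-1$ other arms do. The expected increase in the potential is thus at least

$$b_t\sum_{u>t}\Big(\mu^{u-t}w_u-\frac{w_t}6\Big)^+\;\ge\; b_tR_t\,\frac{5-\ln6}{6}-b_tw_t\;\ge\;3.2\,W_t-m_t.$$

The first inequality is Fact 2 with $\theta=1/6$. It applies because $G_\lambda$ is concave, so the positive terms $\mu^{u-t}w_u$ form a nonincreasing log-concave sequence.

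Third, reveal the other pulled arms. Each new forecast has mean $b_t\mu^{u-t}w_u$, which is at least the old forecast. The sum of the $k$ largest coordinates is convex and nondecreasing. By Jensen's inequality, this step does not lower the expected potential.

Summing over days gives $0\ge-\mathcal W+3.2\,\mathcal W_3-M_3$. Therefore
$$\mathcal W\le M_1+\frac B6+\frac{M_3+\mathcal W}{3.2}\le\frac76B+\frac{\mathcal W}{3.2},$$
and so $\mathcal W\le\frac{56}{33}B\le1.7B$. ∎

Now let $X$ be the copy run by INDEX and $Y$ the copy run by $\pi^*$. Call a pull of $\pi^*$ *extra* if INDEX does not pull that arm on that day. Through extra pulls, $\pi^*$ can learn that an arm is hot while INDEX believes this to be unlikely. The next lemma bounds what that knowledge is worth.

**Lemma 4.** $\displaystyle\mathbb E\sum_{\text{extra pulls}}\big(v_t+w_t\mathbf 1[X_t\text{ and }Y_t\text{ hot}]\big)\le13\,\mathcal W.$

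*Proof.* Fix an arm. The quantities $b_t$, $I_t$ and $W_t$ are those computed by INDEX. Call day $t$ *cheap* if $b_tR_t<w_t$. On any other day $w_t=I_t$. Call an extra pull *counted* if it falls on a cheap day and both copies are hot. We claim that

$$\mathbb E\sum_{\text{counted pulls}}w_t\;\le\;\mathbb E\sum_{\text{extra pulls}}I_t.\tag{2}$$

Say that a mark *copies* if it is KEEP, or if it is GATE and the arm is corrective. A mark copies with probability $\lambda$, and it then preserves the state of an unpulled arm. Every other mark sends an unpulled arm to a fixed state. A *spell* is a maximal interval of days, linked by copying marks, on which $X$ is hot and unpulled. Every counted pull lies in a spell. We charge it to the first extra pull of that spell.

Condition on both policies' random choices and their observations before day $t$, and suppose day $t$ has an extra pull. We show that it is the first extra pull of a spell with probability at most $b_t$.

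- If there has been no extra pull since INDEX last pulled the arm (or since arrival, if it never has), then $X_t$ is hot with probability exactly $b_t$.
- Otherwise, let $s<t$ be the day of the latest extra pull. A new spell requires a non-copying mark on days $s,\dots,t-1$, the last of which leads to the hot state. These marks have affected no observation. The event therefore has probability $b_t-\lambda^{t-s}b_s\le b_t$.

Suppose the pull is the first of a spell. Let $n\ge t$ be the first day that would be cheap if INDEX never pulled the arm again, and let $b_n$ be the belief it would then have. If there is no such day, the spell has no counted pulls. Otherwise the spell reaches day $n$ with probability at most $\lambda^{n-t}$.

After a counted pull, the spell can contain another only if that day's mark is KEEP. Indeed, a non-copying mark ends the spell, and GATE on a corrective arm puts $Y$ in state 1 for the rest of the spell. So the spell has a $(j+1)$-th counted pull with probability at most $\lambda^{n-t}\mu^j$, and that pull is worth at most $w_{n+j}$.

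The expected charge to the pull on day $t$ is thus at most $b_t\lambda^{n-t}R_n\le b_nR_n$. If $n=t$, this equals $I_t$. If $n>t$, then $b_nR_n<w_n\le w_t=I_t$. This proves (2).

The left side of the lemma is now at most
$$\mathbb E\sum_{\text{extra pulls}}(v_t+2I_t)\le13\,\mathbb E\sum_{\text{extra pulls}}W_t.$$
Each day has at most $k$ extra pulls. If it has any, INDEX pulls $k$ arms whose indices are at least as large as theirs. The last expectation is therefore at most $\mathcal W$. ∎

Define the *fragility* $\varphi$ of a stream as the largest value of $G_\nu(d-t_0)/G_\lambda(d-t_0)$ over its arms. This ratio is 1 for a corrective arm and at most $(1-\lambda)/(1-\alpha)$ for a preventive arm.

**Theorem 1.** *On every stream, $\mathrm{OPT}\le(1+22.1\,\varphi)\,B(\mathrm{INDEX})$. In particular, INDEX is 24-competitive on streams of corrective arms.*

*Proof.* The difference $\mathrm{OPT}-B(\mathrm{INDEX})$ is at most the expected total length of the leads of $Y$ over $X$. By Fact 1, $G_\nu(d-t)\le\varphi\,G_\lambda(d-t)$. By Lemma 2, the expected total length is then at most $\varphi$ times the left side of Lemma 4. Lemmas 3 and 4 bound that side by $22.1\,B(\mathrm{INDEX})$. ∎

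### 4.4 Fragile arms

We now remove the dependence on $\varphi$. Call a day $t$ in an arm's life *fragile* if $G_\alpha(d-t+1)>3\,G_\lambda(d-t+1)$. Only preventive arms have fragile days. By Fact 1, these days form an initial segment of the arm's life.

Let $Z$ be a copy that is never pulled. Let $F$ be the expected total length, over all arms, of the leads of $Y$ over $Z$ that start on fragile days.

**Lemma 5.** $\mathrm{OPT}\le68\,B(\mathrm{INDEX})+F$.

*Proof.* Consider the leads of $Y$ over $X$. If day $t+1$ is not fragile, then $G_\nu(d-t)\le3G_\lambda(d-t)$. As in Theorem 1, leads starting on such days contribute at most $66.3\,B(\mathrm{INDEX})$.

Each mark is monotone in the state and the action, so $Z\le X$. Every other lead therefore lies inside a lead of $Y$ over $Z$ that starts no later, and hence on a fragile day. Since leads over $X$ are disjoint, these contribute at most $F$. ∎

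It remains to earn a constant fraction of $F$. Set $g_t=G_\alpha(d-t+1)$ on fragile days and $g_t=0$ otherwise, and let $\ell_t=\lceil g_t\rceil$. Both are nonincreasing over the arm's life. On a fragile day,

$$4\le\ell_t\le d-t+1,\qquad (P^p_{01}+\varepsilon)\,g_t=P^a_{01}\,g_t\le(1-\alpha)g_t\le1.\tag{3}$$

If day $t+1$ is also fragile, then $\ell_{t+1}\ge\ell_t-1$.

Our second policy, RELAY, treats each unit of budget as a *team* of two workers. One is the *holder*, who keeps pulling an arm found in the good state. The other is the *scout*, who *checks* arms for a better one. At the outset, a fair coin makes one worker of each team real and the other imaginary. Only real workers pull, so the budget is respected.

Each team has a countdown $z_t$, initially 0, and it *holds* an arm exactly when $z_t\ge1$. A day is *busy* for an arm if some team holds or checks it that day. Each preventive arm has a number $p_t$. It equals the initial probability of state 1 on arrival, and then follows

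$$p_{t+1}=\begin{cases}P^p_{01}&\text{if day }t\text{ is busy},\\ P^p_{01}+\lambda p_t&\text{otherwise.}\end{cases}$$

An arm is *eligible* for a team if no team holds it and $\ell_t>2z_t$. Its *score* for that team is

$$q\,g_t+\tfrac12\,\varepsilon\,g_{t+1},$$

where $q=p_t+\varepsilon$ if this team checked the arm without success the day before, and $q=p_t$ otherwise.

**Algorithm 2 (RELAY).** On each day $t$:

1. Assign to each team the arm it checked without success the day before, if that arm is still eligible.
2. While some team has an eligible unassigned arm with a strictly higher score than its current one, switch the team to that arm. Having no arm scores 0. Let $\sigma_t$ denote a team's final score.
3. Each real holder pulls its team's held arm, if there is one.
4. Each scout checks its team's assigned arm, if there is one. A real scout pulls the arm and, on seeing state 1, declares *success* with probability $q/b_t$. An imaginary scout declares success with probability $q$.
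5. After a success, the two workers swap roles, the checked arm replaces any held arm, and $z_{t+1}=\ell_t-1$. Otherwise $z_{t+1}=(z_t-1)^+$.

Step 4 is well defined. Real pulls occur only on busy days, so $p_t\le b_t$ by induction. If the same real scout pulled the arm the day before, then $b_t\ge P^a_{01}=p_t+\varepsilon$.

A team *covers* day $t$ if it holds an arm or has a success on that day. We use the following expected totals, summed over all teams:

- $C$ is the number of covered days, and $S$ is the number of successes.
- $U$ is the sum of $q\,g_t$ over checks, and $V$ is the sum of $\varepsilon g_{t+1}$ over checks.
- $\Sigma=U+V/2$ is the sum of the scores $\sigma_t$.

**Lemma 6.** *We have $U\le2C$, $V\le4C$, $\Sigma\le4C$ and $B(\mathrm{RELAY})\ge C/6$.*

*Proof.* Call the sequence of successes and failures the *record*. Assignments, countdowns and scores are functions of the record so far. Given the initial coins, the planner's history and the current states of held arms, a day's checks succeed independently with their probabilities $q$. This has two consequences. The record is independent of the initial coins. Also, given the coins and the entire record, an arm taken up by a real worker starts in state 1 and evolves by $P^a$ while held.

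A success adds $\ell_t-z_t\ge(\ell_t+1)/2$ covered days. Hence $U+S\le2C$.

Suppose a check fails on day $t$ and day $t+1$ is fragile for that arm. The arm remains eligible, since $\ell_{t+1}\ge\max\{1,\ell_t-1\}$ and $z_{t+1}=(z_t-1)^+$. Steps 1 and 2 then give $\sigma_{t+1}\ge\varepsilon g_{t+1}$. This inequality is trivial if day $t+1$ is not fragile. For a successful check, (3) gives $\varepsilon g_{t+1}\le1$. Thus $V\le\Sigma+S$, which yields $V\le2(U+S)\le4C$ and $\Sigma\le4C$.

Credit each covered day to the team's latest success on or before that day. A success on day $t$ is credited with days $t,\dots,t+n-1$, for some $n\le\ell_t$ determined by the record. Given the record, its worker is real with probability $1/2$. In that case, since $P^a_{11}\ge\alpha$, these pulls have an expected contribution in Lemma 1 of at least

$$\sum_{j<n}\alpha^jw_{t+j}\;\ge\;\frac{G_\alpha(n)}{G_\alpha(h+1)}\sum_{j=0}^h\alpha^jw_{t+j}\;\ge\;\frac23\,G_\alpha(n)\;\ge\;\frac n3.$$

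The first inequality holds because $w$ is nonincreasing. The second uses Fact 1 and the fragility of day $t$. The third uses $\alpha^j\ge1-j(1-\alpha)$ and $(n-1)(1-\alpha)\le1$. Summing over successes gives $B(\mathrm{RELAY})\ge C/6$. ∎

**Lemma 7.** $F\le29\,C$.

*Proof.* Fix any record of RELAY and any one team. Busy days and the sequences $p_t$, $z_t$ and $\sigma_t$ are now deterministic. We use them to bound $F$ on a separate run of $\pi^*$, and all probabilities below refer to that run.

Set $y_0=z_0=0$ and
$$y_t=\max\big\{z_t,\;(y_{t-1}-1)^++\sigma_t/4\big\}.$$
Since $y_{t-1}\ge z_{t-1}$ and $z_t\ge(z_{t-1}-1)^+$, we have
$$y_t-(y_{t-1}-1)^+\le z_t-(z_{t-1}-1)^++\sigma_t/4.$$
Summing over days gives

$$\#\{t:y_t\ge1\}\le\#\{t:z_t\ge1\}+\tfrac14\sum_t\sigma_t.\tag{4}$$

Fix a preventive arm. Call one of its fragile days *closed* if $\ell_t\le2y_t$, and *open* otherwise. A closed day has $y_t\ge2$. On an open day that is not busy, the arm is eligible for our team and unassigned. Step 2 then ensures

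$$p_tg_t+\tfrac12\varepsilon g_{t+1}\le\sigma_t.\tag{5}$$

In this proof, a *spell* is a maximal interval on which $Z=1$, linked by KEEP marks. By Lemma 2, each lead counted in $F$ is created by a pull of $\pi^*$ on a fragile day, through an ACT or GATE mark. In the GATE case, that day is the last day of a spell. So each spell creates at most one lead. We bound three classes that together contain all the leads.

*Class 1: leads created on closed days.* Suppose a pull on a closed day $t$ creates a lead of length $\Lambda$. Put $n=\lfloor\ell_t/2\rfloor$. If the lead reaches its $n$-th day, its expected number of further days is at most $\ell_t-1\le2n$. Hence
$$\mathbb E\Lambda\le\mathbb E\min\{\Lambda,n\}+2n\Pr(\Lambda\ge n)\le3\,\mathbb E\min\{\Lambda,n\}.$$

Each of the lead's first $n$ days is reached, through KEEP marks alone, from an ACT or GATE mark on some day $u\in\{t,\dots,t+n-1\}$. On that day $\pi^*$ pulled the arm, and $y_u\ge y_t-(n-1)\ge1$. The expected number of days reached in this way from any one pull is at most $(\varepsilon+\delta)G_\lambda(d-u)$. This is at most 1, because $\varepsilon+\delta=\Delta_1\le1-\lambda$.

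Leads are disjoint. So Class 1 contributes at most 3 for each pull of $\pi^*$ on a day with $y_u\ge1$.

*Class 2: leads created by ACT on a busy day, or by a spell that contains a busy day.* Let $E_t$ be the event that day $t$ lies in a spell with no busy day before $t$. Its probability satisfies the recursion that defines $p_t$, so $\Pr(E_t)=p_t$. Charge each spell's lead to the spell's first busy day, and each ACT lead to the day of its creation. A busy day $t$ receives an expected charge of at most $p_tg_t+\varepsilon g_{t+1}$.

If the arm is held on day $t$, then day $t-1$ was busy, so $p_t=P^p_{01}$ and the charge is at most 1 by (3). If the arm is checked, the charge is at most $q\,g_t+\varepsilon g_{t+1}$. Summed over arms and averaged over records, Class 2 contributes at most $C+U+V$.

*Class 3: all remaining leads.* These are created on open days that are not busy. ACT leads contribute at most $\varepsilon g_{t+1}$ for each pull on such a day $t$. Each GATE lead comes from a spell with no busy day. We charge it to the first pull of $\pi^*$ in that spell.

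Condition on the history of $\pi^*$ before a pull on day $t$. The probability that $E_t$ occurs and this is the spell's first pull is at most $p_t$. This is clear if the arm has not been pulled before. Otherwise let $s$ be the day of its latest pull. The event is then that $E_t$ occurs and the spell began after day $s$. It depends only on the marks of days $s,\dots,t-1$, which have affected no observation, and it is contained in $E_t$.

Let $n\ge t$ be the first open day. A charge is possible only if $n$ exists, none of the days $t,\dots,n$ is busy, and the spell reaches day $n$. The expected charge is therefore at most $p_t\lambda^{n-t}g_n\le p_ng_n$. There are two cases.

- If $n=t$, this charge and the ACT contribution total at most $2\sigma_t$, by (5).
- If $n>t$, then days $t$ and $n-1$ are closed, and $y_n<\ell_n/2\le\ell_{n-1}/2\le y_{n-1}$. The definition of $y_n$ then forces $\sigma_n<4$. By (5), the charge is less than 4.

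Classes 1 and 3 together thus cost at most $7\cdot\mathbf 1[y_t\ge1]+2\sigma_t$ for each pull of $\pi^*$ on day $t$. There are at most $k$ such pulls. Average this bound over the $k$ choices of team and over records. By (4) and Lemma 6,

$$F\le(C+U+V)+7\Big(C+\frac\Sigma4\Big)+2\Sigma\le7C+14C+8C=29\,C.\qquad∎$$

**Theorem 2.** *Run INDEX with probability $68/242$, and RELAY otherwise. This online policy is 242-competitive on all Streaming Bandit instances.*

*Proof.* Lemmas 5, 6 and 7 give $\mathrm{OPT}\le68\,B(\mathrm{INDEX})+174\,B(\mathrm{RELAY})$. The right side is 242 times the benefit of the mixture. ∎

### 4.5 Complexity analysis

The values $v_t$, $w_t$, $g_t$ and $R_t=w_t+\mu R_{t+1}$ can be tabulated when an arm arrives, using a number of arithmetic operations linear in its lifetime. With $N$ arms present, INDEX then needs $O(N)$ operations per day. In Step 2 of RELAY, a team's score rises with each switch, so there are at most $kN$ switches per day. Both policies therefore run in polynomial time, and neither solves a dynamic or linear program.

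## 5 Adversarial evaluation

We now prove lower bounds, both for existing policies and for online policies in general. For readability, the instances use transition probabilities equal to 0 or 1. Mixing in a sufficiently small multiple of fixed matrices that satisfy the natural constraints strictly makes all the constraints strict. This changes the bounds by arbitrarily little.

### 5.1 Interpolated indices

Let $\Delta b=\varepsilon+\delta b_t$ be the myopic index. The myopic index and both interpolated indices of [9] are at most $h\,\Delta b$; for the logistic interpolation this follows from concavity in $h$. All three equal $\Delta b$ when $h=1$ and $\lambda=\alpha=0$. The next result shows why (1) needs its second term.

**Proposition 1.** *For even $L$, any index with these two properties loses a factor of at least $L/96$ on some stream of corrective arms with lifetimes at most $L$.*

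*Proof.* On day 1, release $kL$ arms of lifetime $L$. Each is in state 0 with probability $1/L$, and has $P^p_{01}=0$, $P^a_{01}=1/L$ and $P^p_{11}=P^a_{11}=1$. While unpulled, these arms have index at most $1/L$. On each of days $1,\dots,L$, also release $k$ arms of lifetime 1 with $P^p_{s1}=0$ and $P^a_{s1}=2/L$ for both $s$. The policy always prefers these and earns $2k$.

Instead, let each unit of budget test a new long-lived arm daily, for up to $L/2$ days, until it finds one in state 0. This succeeds with probability at least $1-e^{-1/2}>1/3$. Pulling that arm from then on earns at least $\sum_{j=1}^{L/2}\big(1-(1-1/L)^j\big)\ge L/16$. Hence $\mathrm{OPT}\ge kL/48$. ∎

### 5.2 Index policies and online policies

A *deterministic index policy* gives each arm a number that depends only on the day and on that arm's description and history. It pulls the $k$ highest, breaking ties by order in the stream. Whittle index policies are of this form.

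We use two kinds of arms.

- A *keeper* starts in state 1 and has $P^a_{11}=1$, with its other three probabilities 0. It earns 1 per pull, up to its lifetime, until the first day it is not pulled.
- A *prize* of size $x$ starts in state 0, has lifetime $x$, and has $P^p_{01}=0$, with its other three probabilities 1. Its first pull earns its residual lifetime, and later pulls earn nothing.

**Theorem 3.** *(i) For every $k$ and every integer $x\ge1$, each deterministic index policy loses a factor of at least $x/2$ on some stream with lifetimes at most $x^3$. For $k=1$, so does every deterministic online policy. (ii) For every $k$, no online policy has a ratio below $1+1/e$.*

*Proof.* Consider streams that begin with $k$ keepers of lifetime $x^3$ on day 1, and bring $k$ prizes of size $x$ on each of days $1,\dots,N$. Such a stream has $\mathrm{OPT}\ge kx\max\{x^2,N\}$.

(i) Run the policy with $N=x^3$. If it pulls all keepers on all $x^3$ days, it earns at most $k(x^3+x^2)$, and the claim holds. Otherwise let $\tau$ be the first day on which it misses a keeper. It then misses them all. This is trivial for $k=1$. For an index policy, some prize outranks the identical keepers, so all $k$ copies of that prize do.

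Now take $N=\tau$. The policy behaves in the same way through day $\tau$ and earns at most $k(\tau+x^2)$. In contrast, $\mathrm{OPT}\ge kx(\tau+x^2)/2$.

(ii) Let $N\ge1$ be geometric with mean $x^2$. Then $\mathbb E\,\mathrm{OPT}\ge kx^3\big(1+(1-x^{-2})^{x^2}\big)$. Divide the pulls among $k$ workers so that a surviving keeper always stays with the same worker.

A worker who retains a keeper through day $N$ earns at most $x^3+x^2$. A worker who is first without one on a day $\tau\le N$ earns at most $N+x(N-\tau+x)$. In that case, $N-\tau$ has conditional mean at most $x^2$ by memorylessness. So each worker earns at most $x^3+2x^2$ in expectation. Let $x\to\infty$. ∎

### 5.3 Beyond the model

**Theorem 4.** *Suppose that each arm's reward is multiplied by its own weight in $(0,1]$, or that arms may have three states with rewards in $\{0,1\}$. Then for every $k$, every online policy, randomized or not, loses a factor $\Omega\big(\sqrt{\log L/\log\log L}\big)$ on some stream with lifetimes at most $L$.*

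*Proof.* Consider weights first. Fix an integer $r\ge2$ and let $M=8r^3$. We define random *blocks* and numbers $a_n$ recursively. A level-0 block lasts one day and consists of $k$ keepers of lifetime 1 and weight 1. Set $a_0=1$.

A level-$(n+1)$ block has $M$ consecutive windows of $M^n$ days each. It begins with $k$ keepers that span all the windows, each weighted to be worth $ra_n$ in total. Its first $N$ windows are *occupied* by independent level-$n$ blocks, where $N\ge1$ is geometric with mean $r$ and is then capped at $M$. Set $a_{n+1}=ra_n(1+r/M)$. All weights are at most 1.

Divide the pulls among workers as before. We claim that, after any history, an online worker's expected remaining earnings from a level-$n$ block are at most $a_n$. This is clear for $n=0$. At level $n+1$, the expected number of occupied windows remaining, including the current one, is at most $r$. So a spanning keeper yields at most $ra_n\cdot r/M$ in expectation during those windows.

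If the worker retains that keeper until the occupied windows end, its other earnings are at most $ra_n$. Otherwise, from the moment it is without the keeper, it earns at most $a_n$ in expectation per remaining occupied window. This again totals at most $ra_n$, which proves the claim.

Let $k\rho_na_n$ be the expected value of OPT on a level-$n$ block, so that $\rho_0=1$. A planner who knows $N$ can choose between the spanning keepers and the sub-blocks. We have $\mathbb EN\ge r(1-r/M)$ and $\Pr(N=1)=1/r$. Hence, while $\rho_n\le r/2$,

$$\rho_{n+1}\ge\frac{\mathbb E\max\{r,N\rho_n\}}{r(1+r/M)}\ge\frac{\rho_n(1-r/M)+(r-\rho_n)/r^2}{1+r/M}\ge\rho_n+\frac1{4r}.$$

So $\rho_n>r/2$ for some $n\le2r^2$. The lifetimes are at most $(8r^3)^{2r^2}$, which gives the bound.

A three-state arm can imitate a keeper of weight $\omega$. Its states are *good*, *bad* and *lost*, and only *good* is rewarded. From either of the first two states, a pull leads to *good* with probability $\omega$ and to *bad* otherwise. A day without a pull leads to *lost*, which is absorbing. The same bound follows. ∎

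## 6 Conclusion

We have shown that every Streaming Bandit instance can be planned online, in polynomial time, to within a constant factor of an optimal planner who knows all future arrivals. For corrective arms, and more generally for bounded fragility, a closed-form index is enough. For the full model, deterministic index policies fail, and a randomized pairing of holders and scouts restores the guarantee.

The constants are not optimized, and the best possible ratio lies between $1+1/e$ and 242. Two further questions remain open: whether the finite-horizon Whittle index has a constant ratio on corrective arms, and whether a deterministic policy can have a constant ratio on all arms when $k\ge2$.

## References

[1] J. Baek, J. J. Boutilier, V. F. Farias, J. O. Jónasson, and E. Yoeli. 2023. Policy optimization for personalized interventions in behavioral health. arXiv:2303.12206.

[2] R. Canetti and S. Irani. 1998. Bounding the power of preemption in randomized scheduling. *SIAM Journal on Computing* 27(4).

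[3] D. Chakrabarti, R. Kumar, F. Radlinski, and E. Upfal. 2008. Mortal multi-armed bandits. In *NeurIPS*.

[4] M. Chrobak, W. Jawor, J. Sgall, and T. Tichý. 2007. Online scheduling of equal-length jobs: Randomization and restarts help. *SIAM Journal on Computing* 36(6).

[5] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. 2009. Online ad assignment with free disposal. In *WINE*.

[6] S. P. Y. Fung, C. K. Poon, and F. Zheng. 2012. Improved randomized online scheduling of intervals and jobs. arXiv:1204.2933.

[7] A. Ghosh, D. Nagaraj, M. Jain, and M. Tambe. 2023. Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. In *AAMAS*.

[8] S. Guha, K. Munagala, and P. Shi. 2010. Approximation algorithms for restless bandit problems. *Journal of the ACM* 58(1).

[9] A. Mate, A. Biswas, C. Siebenbrunner, S. Ghosh, and M. Tambe. 2022. Efficient algorithms for finite horizon and streaming restless multi-armed bandit problems. In *AAMAS*. arXiv:2103.04730.

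[10] A. Mate, J. A. Killian, H. Xu, A. Perrault, and M. Tambe. 2020. Collapsing bandits and their application to public health interventions. In *NeurIPS*.

[11] D. Narasimha and N. Gast. 2025. Model predictive control is almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097.

[12] I. O. Ryzhov, W. B. Powell, and P. I. Frazier. 2012. The knowledge gradient algorithm for a general class of online learning problems. *Operations Research* 60(1).

[13] I. M. Verloop. 2016. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Annals of Applied Probability* 26(4).

[14] R. R. Weber and G. Weiss. 1990. On an index policy for restless bandits. *Journal of Applied Probability* 27(3).

[15] P. Whittle. 1988. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25(A).

[16] G. J. Woeginger. 1994. On-line scheduling of jobs with fixed start and end times. *Theoretical Computer Science* 130(1).

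[17] G. Zayas-Cabán, S. Jasin, and G. Wang. 2019. An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits. *Advances in Applied Probability* 51(3).
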